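# A Short Proof of Implicit Regularization for Decentralized Gradient Descent in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Sun (NeurIPS 2024) state that decentralized gradient descent (DGD), started near zero and stopped early, recovers a sparse linear model with centralized accuracy. We give a short, self-contained proof. It rests on one telescoping inequality, which bounds the error of each coordinate summed over time. This replaces their staged induction with ten simultaneous hypotheses, and also the results they import from the centralized theory. The proof works under the stated restricted isometry condition $\delta\lesssim1/\sqrt s$, whereas the original argument needs an extra logarithmic factor.

The printed theorem needs two corrections. Its proof treats a spectral contraction as an $\ell_\infty$ contraction, and its refined bound omits the bias of DGD. We show by counterexamples that each of these makes the literal statement false. With both corrected, we prove the theorem for the whole stated range of step sizes. We also prove the printed conclusion unchanged under one additional upper bound on the step size.

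## 1 Introduction

Gradient methods can select structured solutions without any penalty, and sparse regression is a standard setting in which to prove this. Suppose that each of $m$ agents holds $n$ measurements

$$y_i=X_iw^\star+\xi_i,\qquad X_i\in\mathbb R^{n\times d},\tag{1}$$

of a common vector $w^\star$ with $s\ge1$ nonzero entries. The agents write $w=u\odot u-v\odot v$ and run DGD on the unpenalized losses

$$f_i(u,v)=\tfrac1n\|X_i(u\odot u-v\odot v)-y_i\|^2.\tag{2}$$

The main theorem of Wu and Sun [1, Theorem 1] bounds the error of every coordinate after early stopping. Its proof first treats non-negative signals, and then signed signals by a ten-part induction over stages of doubling length. The scalar dynamics are handled by lemmas from [2]. Our contributions are the following.

- **Simpler proof.** We put optimization errors and consensus errors into one vector. A telescoping sum bounds the total of each entry over time. That bound keeps the off-support coordinates small, and it gives the convergence rate by pigeonhole. No outside result on gradient descent is used.
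- **Strength of the result.** We obtain all three error bounds, the stopping time and the stated RIP condition. The bounds hold for every agent, and the off-support error improves from $O(\sqrt\alpha)$ to $4\alpha$.
- **Corrections to the statement.** Our theorem departs from the printed one in two places. Section 5 shows that the printed version fails in both.

## 2 Related works

The relevant literature falls into three groups.

- **Centralized sparse regression.** Early-stopping guarantees are due to Vaškevičius, Kanade and Rebeschini [2] and to Zhao, Yang and He [3]. From [2] we take the reduction to perturbed scalar recursions, the $\ell_\infty$ use of RIP, the control of the wrong-sign variable through $u_jv_j$, and a final phase for strong signals. We prove everything we need about them. The RIP condition in [2] contains the logarithm of the signal's condition number, and this factor reappears in [1, (70)].
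- **Decentralized methods.** The only earlier argument we know for the theorem is that of [1]. We keep its idea of measuring each consensus error relative to the size of its coordinate. The bias of DGD with a constant step is well known [4].
- **Logarithmic coordinates.** Integrating the gradient over time is standard for the gradient flow of diagonal networks [5, 6]. It was recently used for early stopping along the limiting saddle-to-saddle path [7]. Berthier [8] observes that such flows are Lotka–Volterra systems. The potential $|\log(x/x^\star)|$ is classical for those systems; see Gopalsamy [9]. We apply it to the discrete network dynamics, one coordinate at a time.

## 3 Preliminaries

### 3.1 Notations

Let $\mathcal S$ be the support of $w^\star$, and let $w_{\min},w_{\max}$ be the smallest and largest values of $|w_j^\star|$ on it. A bar denotes the average over agents. Put

$$H^i=\tfrac1nX_i^TX_i,\qquad b^i=\tfrac1nX_i^T\xi_i,\qquad H=\tfrac1m\sum_iH^i,\qquad b=\tfrac1m\sum_ib^i.$$

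For a target accuracy $\epsilon>0$ and an initialization scale $\alpha>0$, set

$$\varsigma=\max\{\|b\|_\infty,\epsilon\},\qquad\zeta=\max\{w_{\min}/5,\ 960\varsigma\},\qquad L=\log(1/\alpha).$$

In a hypothesis, $\lesssim$ means "at most a sufficiently small absolute constant times".

### 3.2 Method and Assumptions

Write $w^{t,i}=u^{t,i}\odot u^{t,i}-v^{t,i}\odot v^{t,i}$ and $g^{t,i}=H^i(w^{t,i}-w^\star)-b^i$. DGD with step size $\eta$ starts at $u^{0,i}=v^{0,i}=\alpha\mathbf 1$ and iterates

$$u^{t+1,i}=\sum_lW_{il}\,u^{t,l}\odot(\mathbf 1-4\eta g^{t,l}),\qquad v^{t+1,i}=\sum_lW_{il}\,v^{t,l}\odot(\mathbf 1+4\eta g^{t,l}).\tag{3}$$

**Assumption 1.** The mixing matrix $W$ is non-negative and doubly stochastic.

**Assumption 2 (global and local RIP).** Every principal submatrix of $H-I$ of order at most $s+1$ has spectral norm at most $\delta$. The same holds for each $H^i-I$ with $\delta_{\max}$, which may be large.

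With $J=\frac1m\mathbf 1\mathbf 1^T$, the spectral and $\ell_\infty$ contraction factors are

$$\rho=\|W-J\|_2,\qquad\tau=\max_i\sum_l|W_{il}-\tfrac1m|\le\sqrt m\,\rho.\tag{4}$$

### 3.3 The Statement of Wu and Sun

The hypotheses of [1, Theorem 1] are

$$\begin{gathered}\delta\lesssim\frac1{\sqrt s},\qquad\alpha\lesssim\min\Big\{1,\frac{\epsilon^2}{(12d+1)^2},\frac\epsilon{w_{\max}},\frac\zeta{6w_{\max}^2},\frac{w_{\min}}4\Big\},\qquad\eta\lesssim\frac1{w_{\max}},\\\rho^{1/4}\lesssim\mu:=\min\Big\{\frac1{1+\sqrt s\delta_{\max}},\frac\delta{8\delta_{\max}},\frac{\|b\|_\infty}{8\max_i\|b^i\|_\infty}\Big\}.\end{gathered}\tag{5}$$

Their step-size bound is a minimum of three terms. It has order $1/w_{\max}$ because $\rho$ and $\alpha$ are small. The conclusion is that, at some $t=O(L/(\eta\zeta))$,

$$|\bar w_j^t-w_j^\star|\le\begin{cases}O(\varsigma),&j\in\mathcal S,\ w_{\min}\le O(\varsigma),\\O(\max\{|b_j|,\sqrt s\delta\|b_{\mathcal S}\|_\infty,\epsilon\}),&j\in\mathcal S,\ w_{\min}\ge O(\varsigma),\\O(\sqrt\alpha),&j\notin\mathcal S.\end{cases}\tag{6}$$

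Their proof places the threshold between the first two cases at $w_{\min}=4800\varsigma$.

## 4 Main Result

Fix $c=10^{-4}$. Let $\chi=\tau$ if $\tau\le c$, and $\chi=m\rho$ otherwise. Define

$$M=\max\Big\{1+\sqrt s\delta_{\max},\ \frac{\max_i\|b^i\|_\infty}\varsigma\Big\},\qquad\nu=\chi M^2\eta w_{\max}.\tag{7}$$

The noise level of coordinate $j$ is $\varsigma_j=\max\{|b_j|,\max_i|b_j^i|/M,\epsilon\}\le\varsigma$. Put $\varsigma_{\mathcal S}=\max_{j\in\mathcal S}\varsigma_j$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that*

$$\max\{\sqrt s\delta,\ \rho,\ \eta w_{\max}\}\le c,\qquad\nu\le c^2,\qquad\alpha\le c\min\Big\{1,\frac\epsilon d,w_{\min},\frac\zeta{w_{\max}^2}\Big\}.\tag{8}$$

*If $w_{\max}<\zeta$, let $t=0$. Otherwise let $t$ be any integer with $\frac{2L}{\eta\zeta}\le t\le\frac L{80\eta\varsigma}$, for example $\lceil2L/(\eta\zeta)\rceil$. Then every agent $i$ satisfies*

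$$|w_j^{t,i}-w_j^\star|\le\begin{cases}1000\varsigma,&j\in\mathcal S,\\|b_j|+2\sqrt s\delta\|b_{\mathcal S}\|_\infty+3\epsilon+4800\,\nu\varsigma_{\mathcal S},&j\in\mathcal S,\ w_{\min}\ge4800\varsigma,\\4\alpha,&j\notin\mathcal S.\end{cases}\tag{9}$$

*The same bounds therefore hold for $\bar w^t$.*

- *Mechanism.* Let $r_j^t$ be the error in a support coordinate. A staged analysis controls $\sum_t\max_j|r_j^t|$, and pays $L/\eta$ for every dyadic scale of the signal. RIP bounds absolute row sums, so it suffices to control $\max_j\sum_t|r_j^t|$. This quantity telescopes to $O(L/\eta)$.
- *Centralized case.* For $m=1$ we have $\nu=0$. Theorem 1 then gives the error bounds of [2, Theorem 1] with no logarithm in the RIP condition.

The next statement puts the result in the form used in [1].

**Corollary 1.** *Assume (5), and take $t=0$ or $t=\lceil2L/(\eta\zeta)\rceil$ as in Theorem 1.*

*(i) If $\tau\le\sqrt\rho$, then (6) holds with $\nu\varsigma_{\mathcal S}$ included in the maximum in its second line. That term can be dropped whenever $\epsilon\ge\nu\|b\|_\infty$.*

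*(ii) For every network, (6) holds exactly as printed if $\eta$ is also small enough that $\nu\le\min\{c^2,\epsilon/\varsigma\}$.*

The condition in (i) is weaker than what the original proof uses. Step (i) of [1, (24)] and the first line of [1, (65)] apply $\|(W-J)x\|_\infty\le\rho\|x\|_\infty$, which is the assertion $\tau\le\rho$. By (4), the condition also holds whenever $\rho\le1/m$. In the setting of [1, Corollary 1], where $\rho\lesssim m^{-4}$ and $\epsilon$ is at the noise level, neither correction has any effect.

## 5 Limits of the Printed Statement

**Proposition 1.** *Choose any absolute constants in (5), in (6) and in the stopping time. Each of the following classes contains an instance that satisfies (5) and violates (6) at every admissible time.*

*(a) Instances with $\tau=\rho$. In the example, the error of a support coordinate stays above $\nu\varsigma_{\mathcal S}$.*

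*(b) Instances with $\epsilon=\|b\|_\infty$.*

Part (a) shows that the bias term in (9) cannot be removed. It is lost in [1, Section A.5.1], where a centralized estimate is applied to the DGD iterates. Part (b) shows that a spectral bound alone does not allow the whole range of step sizes, even when the accuracy requested is only the noise level. Both examples have $d=2$, which (5) permits.

## 6 Conclusion

The guarantee for DGD follows from a bound on the accumulated error of each coordinate, and the same bound handles the consensus errors. We have not optimized the constants or the factor $m\rho$ used when $\tau>c$.

## A Appendix: Proof of the Theorem

Section A.1 fixes notation and Section A.2 analyzes one iteration. Section A.3 sums over time, and Section A.4 concludes.

### A.1 Full Notations

If $w_{\max}<\zeta$, then $\zeta=960\varsigma$, the second case of (9) is empty, and $w^{0,i}=0$ satisfies the other two. So assume $\zeta\le w_{\max}$. Together with (8), this gives

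$$\varsigma\le w_{\max}/960,\qquad\alpha^2\le w_{\min}\le w_{\max}\le1/\alpha,\qquad8d\alpha\le\epsilon.\tag{10}$$

Negating $w_j^\star$ and column $j$ of every $X_i$ only exchanges $u_j$ and $v_j$. We may therefore assume $w^\star\ge0$.

Put $a=4\eta$ and $\gamma=\sqrt s\delta$. Let $p_j^t=(\bar u_j^t)^2$ and $q_j^t=(\bar v_j^t)^2$. The *residual* is $r_j^t=p_j^t-w_j^\star$ for $j\in\mathcal S$, and $r_j^t=0$ otherwise.

If $\tau\le c$, the *relative consensus error* is

$$\Delta_j^{t,i}=\max\{|u_j^{t,i}/\bar u_j^t-1|,\ |v_j^{t,i}/\bar v_j^t-1|\}.$$

If $\tau>c$, replace each of the two absolute values by the Euclidean norm of the same quantity over all agents. In either case put $D_j^{t,i}=Mw_{\max}\Delta_j^{t,i}/c$. The *error vector* $z^t=(z_\lambda^t)_\lambda$ lists all the numbers $|r_j^t|$ and $D_j^{t,i}$.

Call a time $t$ *regular* if

- $\bar u^t,\bar v^t>0$ and $\|z^t\|_\infty\le w_{\max}$;
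- $q_j^t\le\alpha$ for all $j$, and $p_j^t\le\alpha$ for $j\notin\mathcal S$.

In an estimate for coordinate $j$, the symbol $\langle z^t\rangle$ denotes a combination $\sum_\lambda\pi_\lambda z_\lambda^t$ of entries whose coordinates lie in $\mathcal S\cup\{j\}$. The weights are non-negative, have sum at most one, and **do not depend on $t$**. They may differ between occurrences. The symbols $\langle|r^t|\rangle$ and $\langle D^t\rangle$ use only entries of the indicated kind. Thus $\kappa_1\langle z^t\rangle+\kappa_2\langle z^t\rangle=(\kappa_1+\kappa_2)\langle z^t\rangle$ for constants $\kappa_1,\kappa_2\ge0$, and

$$\langle z^t\rangle\le\|z^t\|_\infty,\qquad\sum_t\langle z^t\rangle\le\max_\lambda\sum_tz_\lambda^t.\tag{11}$$

### A.2 Preliminary Lemmas

In this section we omit $t$ and write $+$ for $t+1$.

**Lemma 1.** *At a regular time, $w^i-w^\star=r+\phi^i$, where*

$$|\phi_j^i|\le(6c/M)D_j^i\,\mathbf 1_{j\in\mathcal S}+4\alpha.\tag{12}$$

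*The next averages are positive and have the form*

$$\bar u_j^+=\bar u_j\big(1-a(r_j+e_j)\big),\qquad\bar v_j^+=\bar v_j\big(1+a(r_j+\tilde e_j)\big).\tag{13}$$

*Moreover,*

$$E_j:=\max\{|e_j|,|\tilde e_j|\}\le|b_j|+\epsilon+\gamma\langle|r|\rangle+9c\langle D\rangle,\tag{14}$$

$$D_j^{+,i}\le2c\langle D\rangle+(32\nu/c)\big(\langle z\rangle+\varsigma_j\big).\tag{15}$$

*In particular, with $\kappa=34c$,*

$$E_j\le2\varsigma+\kappa\langle z\rangle,\qquad D_j^{+,i}\le2\varsigma+\kappa\langle z\rangle.\tag{16}$$

*Proof.* Regularity gives $\Delta_j^i\le1$, so $0\le u^i\le2\bar u$ and $0\le v^i\le2\bar v$. Hence $(v_j^i)^2\le4\alpha$ for all $j$, and $(u_j^i)^2\le4\alpha$ off $\mathcal S$. On $\mathcal S$ we have $p_j\le2w_{\max}$, so $|(u_j^i)^2-p_j|\le3\Delta_j^ip_j\le6cD_j^i/M$. This proves (12).

Apply Cauchy–Schwarz to row $j$ of the submatrices on $\mathcal S\cup\{j\}$, and use $|H_{jk}^i|\le(H_{jj}^i+H_{kk}^i)/2$. Assumption 2 then gives

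$$\sum_{k\in\mathcal S}|(H-I)_{jk}|\le\gamma,\qquad\sum_{k\in\mathcal S}|H_{jk}^i|\le M,\qquad|H_{jk}^i|\le M,\qquad\frac1m\sum_i|H_{jk}^i|\le2.$$

Since $g^i=H^i(r+\phi^i)-b^i$, these bounds and (10) yield

$$|g_j^i|\le M\langle|r|\rangle+6c\langle D\rangle+4Md\alpha+|b_j^i|\le2M(\langle z\rangle+\varsigma_j)\le3Mw_{\max},\tag{17}$$

$$|\bar g_j-r_j|\le\gamma\langle|r|\rangle+6c\langle D\rangle+8d\alpha+|b_j|.$$

Averaging (3) gives (13) with $r_j+e_j=\frac1m\sum_i(u_j^i/\bar u_j)g_j^i$. By (17), this differs from $\bar g_j$ by at most $3Mw_{\max}\cdot\frac1m\sum_i\Delta_j^i=3c\langle D\rangle$. The same holds for $v$, which proves (14).

It follows that $E_j\le w_{\max}$ and $a(|r_j|+E_j)\le8c$. Hence $\bar u^+\ge\bar u/2$ and $\bar v^+\ge\bar v/2$.

The rows of $W-J$ sum to zero, so

$$\frac{u_j^{+,i}}{\bar u_j^+}-1=\frac{\bar u_j}{\bar u_j^+}\sum_l(W-J)_{il}\Big(\frac{u_j^l}{\bar u_j}-1-a\frac{u_j^l}{\bar u_j}g_j^l\Big).$$

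The identity for $v$ has $+a$ in place of $-a$. For $\tau\le c$ and $\tau>c$ respectively, we obtain

$$\Delta_j^{+,i}\le2\sum_l|(W-J)_{il}|\big(\Delta_j^l+8\eta|g_j^l|\big),\qquad\Delta_j^{+,i}\le2\rho\Big(\Delta_j^i+8\eta\sum_l|g_j^l|\Big).$$

Multiply by $Mw_{\max}/c$ and insert $|g_j^l|\le2M(\langle z\rangle+\varsigma_j)$. Both cases give (15). Finally, (16) follows from $\gamma\le c$ and $\nu\le c^2$. ∎

**Lemma 2.** *Let $j\in\mathcal S$ and $V_j=|\log(p_j/w_j^\star)|$. At a regular time, there is $\theta\in[ap_j,1]$ such that*

$$|r_j^+|\le(1-\theta)|r_j|+\theta E_j,\tag{18}$$

*and*

$$V_j^+\le V_j-a|r_j|+3aE_j.\tag{19}$$

*Proof.* Put $x=a(r_j+e_j)$, so that $|x|\le8c$ and $p_j^+=p_j(1-x)^2$. Then $r_j^+=r_j-\theta(r_j+e_j)$ with $\theta=ap_j(2-x)$. Since $ap_j\le8c$, this proves (18).

Next, $2\log(1-x)=-a'(r_j+e_j)$ for some $a'\in[a,3a]$. The number $\log(p_j/w_j^\star)$ has the sign of $r_j$. The mean value theorem gives $|r_j|\le2w_{\max}V_j$, so $a'|r_j|\le V_j$. Therefore

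$$V_j^+\le\big|\log(p_j/w_j^\star)-a'r_j\big|+a'|e_j|=V_j-a'|r_j|+a'|e_j|,$$

which implies (19). ∎

By (16) and (18), every entry of the error vector satisfies, at a regular time,

$$z_\lambda^{t+1}\le\max\{z_\lambda^t,\ 2\varsigma+\kappa\|z^t\|_\infty\}.\tag{20}$$

### A.3 Accumulated Error

Let $T=\lfloor L/(64\eta\varsigma)\rfloor$.

**Proposition 2.** *Every time $t\le T$ is regular, and $\sum_{t<T}z_\lambda^t\le L/\eta$ for every $\lambda$.*

*Proof. Base case.* By (10), time $0$ is regular and $V_j^0=\log(w_j^\star/\alpha^2)\le3L$. Also $D^0=0$.

*Induction step.* Suppose that $1\le t\le T$ and all times before $t$ are regular. Put

$$\Sigma=\max_\lambda\ a\sum_{t'<t}z_\lambda^{t'},\qquad F=L/8+\kappa\Sigma.$$

Sum (16) over time, using (11), $2at\varsigma\le L/8$ and $D^0=0$. This gives

$$a\sum_{t'<t}E_j^{t'}\le F,\qquad a\sum_{t'<t}D_j^{t',i}\le F.$$

For $j\in\mathcal S$, telescoping (19) gives

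$$V_j^t+a\sum_{t'<t}|r_j^{t'}|\le V_j^0+3F.\tag{21}$$

Thus $\Sigma\le3L+3F$, and so $F\le L/8+3\kappa(L+F)$. Since $3\kappa=0.0102$, we conclude that

$$F\le L/7,\qquad\Sigma\le4L.$$

It remains to check that $t$ is regular. Positivity is part of Lemma 1, and (20) gives $\|z^t\|_\infty\le w_{\max}$. Now apply $1+x\le e^x$ in (13).

- For $j\notin\mathcal S$ we have $r_j=0$, so $p_j^t,q_j^t\le\alpha^2e^{2F}\le\alpha$.
- For $j\in\mathcal S$ the residual cancels in the product, so $p_j^tq_j^t\le\alpha^4e^{4F}$. By (21), $p_j^t\ge w_j^\star e^{-V_j^t}\ge\alpha^2e^{-3F}$. Hence $q_j^t\le\alpha^2e^{7F}\le\alpha$.

This closes the induction. At $t=T$, the inequality $\Sigma\le4L$ is the claimed bound on the sums. ∎

**Proposition 3.** *For $1\le t<T$, we have $\|z^t\|_\infty\le3\varsigma+2L/(\eta t)$.*

*Proof.* Use strong induction on $t$, and fix $\lambda$. The interval $[t/2,t]$ contains at least $t/2$ integers. By Proposition 2, one of them, $t'$, has $z_\lambda^{t'}\le2L/(\eta t)$. At all times in $[t',t)$, the induction hypothesis gives $\|z\|_\infty\le3\varsigma+4L/(\eta t)$. Iterating (20) from $t'$ to $t$ yields

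$$z_\lambda^t\le\max\Big\{\frac{2L}{\eta t},\ 2\varsigma+\kappa\Big(3\varsigma+\frac{4L}{\eta t}\Big)\Big\}\le3\varsigma+\frac{2L}{\eta t}.\qquad∎$$

### A.4 Proof of Main Results

#### A.4.1 Proof of Theorem 1

Since $\zeta\ge960\varsigma$ and $\eta\varsigma\le c/960$, the stated range of $t$ contains $\lceil2L/(\eta\zeta)\rceil$ and lies below $T$. The third line of (9) is then (12).

If $w_{\min}<4800\varsigma$, Proposition 3 gives $\|z^t\|_\infty\le3\varsigma+\zeta=963\varsigma$. The first line follows from (12).

Now let $w_{\min}\ge4800\varsigma$, so that $t\ge10L/(\eta w_{\min})$. Put $t_0=\lceil5L/(\eta w_{\min})\rceil$. Between times $t_0$ and $t$, Proposition 3 gives $\|z\|_\infty\le w_{\min}/2$. Hence $p_j\ge w_{\min}/2$ on $\mathcal S$, and $\theta\ge2\eta w_{\min}$ in (18). Define

$$D_*=200\nu\varsigma_{\mathcal S}/c,\qquad\epsilon'=\epsilon+9cD_*,\qquad A_j=|b_j|+2\gamma\|b_{\mathcal S}\|_\infty+2\epsilon'.$$

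For $j\in\mathcal S$ these satisfy $A_j,D_*\le4\varsigma_{\mathcal S}$ and $\gamma A_j\le2\gamma\|b_{\mathcal S}\|_\infty+\epsilon'$.

Let $\psi_{t'}=w_{\min}(1-\eta w_{\min})^{t'-t_0}$. We claim that, for $t_0\le t'\le t$, all $j\in\mathcal S$ and all $i$,

$$|r_j^{t'}|\le A_j+\psi_{t'},\qquad D_j^{t',i}\le D_*+\psi_{t'}.\tag{22}$$

This holds at $t_0$. Suppose it holds at some $t'<t$. For $j\in\mathcal S$, the brackets in Lemma 1 involve only coordinates in $\mathcal S$. So (14) gives

$$E_j^{t'}\le|b_j|+\epsilon'+\gamma\max_{k\in\mathcal S}A_k+10c\psi_{t'}\le A_j+\psi_{t'}/2.$$

By (18), $|r_j^{t'+1}|\le A_j+(1-\theta/2)\psi_{t'}\le A_j+\psi_{t'+1}$. By (15),

$$D_j^{t'+1,i}\le2cD_*+160\nu\varsigma_{\mathcal S}/c+34c\psi_{t'}\le D_*+\psi_{t'+1}.$$

This proves (22).

Finally, $t-t_0\ge2L/(\eta w_{\min})$, so $\psi_t\le w_{\min}\alpha^2\le\alpha$. Combining (22) with (12) gives

$$|w_j^{t,i}-w_j^\star|\le A_j+6cD_*+6\alpha\le|b_j|+2\gamma\|b_{\mathcal S}\|_\infty+3\epsilon+4800\nu\varsigma_{\mathcal S}.$$

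This is the second line of (9). It is at most $5\varsigma$, so the first line holds too. ∎

#### A.4.2 Proof of Corollary 1

Since $\min\{1,x^2\}\le x$ for $x\ge0$, the hypotheses (5) imply everything in (8) except $\nu\le c^2$. In (ii) that inequality is assumed, and $\nu\varsigma_{\mathcal S}\le\nu\varsigma\le\epsilon$.

In (i), use $1\le M\le1/\mu$ to get $\tau M^2\le\sqrt\rho/\mu^2\le c$. Hence $\chi=\tau$ and $\nu\le c^2$. Also $\nu\varsigma_{\mathcal S}\le\max\{\nu\|b\|_\infty,\epsilon\}$. In both cases Theorem 1 applies. ∎

## B Appendix: Proof of Proposition 1

The proof of Theorem 1 does not use this appendix.

Take $n=d=2$, $w^\star=(1,0)$ and diagonal $X_i$. Any positive diagonal $H^i$ and any $b^i$ can then be realized, and the two coordinates evolve independently. In both examples $\varsigma$ is small, so $\zeta=1/5$. Let $C_0$ bound the constants in (6) and in the stopping time, and put $T_0=\lceil5C_0L/\eta\rceil$.

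### B.1 The bias term

Let $m=2$ and $W=J+\rho(I-J)$, so that $\tau=\rho$. Take

$$H^1=\operatorname{diag}(\tfrac32,1+\delta),\quad H^2=\operatorname{diag}(\tfrac12,1+\delta),\quad b^1=(\beta,\beta),\quad b^2=(-\beta,\beta).$$

Fix sufficiently small positive $\delta$, $\rho$ and $\eta$, in that order. Let $\beta\to0$ with $\epsilon=\beta^2$ and $\alpha=\beta^5$. Then (5) and (8) hold, $\varsigma=\beta$, and $\nu\varsigma_{\mathcal S}=\frac32\rho\eta\beta$. Since $b_1=0$, (6) asserts that $|\bar w_1^t-1|\le C_0\beta^2$.

For small $\beta$ we have $T_0\le T$. Proposition 2 therefore gives $u_1^{t,i}\ge0$ and $(v_1^{t,i})^2\le4\alpha$ for $t\le T_0$. So the vector $x^t=(u_1^{t,1},u_1^{t,2})$ satisfies $x^{t+1}\le W\Phi(x^t)$ entrywise, where

$$\Phi(x)=x-aG(x),\qquad G_i(x)=x_i\big(H_{11}^i(x_i^2-4\alpha-1)-b_1^i\big).$$

The map $W\Phi$ preserves order on $[0,2]^2$.

Put $h=\rho a\beta/(1-\rho)$ and $U=(1+\frac34h,\ 1-\frac54h)$. Then $G(U)=(-\beta+\frac94h,\ \beta-\frac54h)+O(\beta^2)$. The matrix $W$ preserves the mean of two entries and multiplies their difference by $\rho$. Using $\rho(h+a\beta)=h$, we get

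$$W\Phi(U)-U=-ah\big(\tfrac12+\tfrac74\rho,\ \tfrac12-\tfrac74\rho\big)+O(\beta^2)\le0.$$

Since $x^0\le U$, induction gives $x^t\le U$ for all $t\le T_0$. As $h/2\ge2\rho\eta\beta$, for small $\beta$ we have

$$1-\bar w_1^t\ge h/2-O(\beta^2)\ge\nu\varsigma_{\mathcal S}>C_0\beta^2.\qquad∎$$

### B.2 The spectral condition

Fix sufficiently small $\delta,\eta,\epsilon>0$, and let $\alpha\to0$. Then $T_0=O(L)$. Put $Q=\lceil\alpha^{-20}\rceil$.

*Network.* The agents form a complete $Q$-ary tree of height $R>T_0$, with the leaves at height $0$. Give weight $1/(Q+1)$ to each tree edge and to a loop at the root. Add $Q/(Q+1)$ times the averaging matrix on the leaves.

The resulting $W$ is symmetric and doubly stochastic. The adjacency matrix of the tree is $B+B^T$, where the parent–child matrix $B$ has norm $\sqrt Q$. So $W$ is within $3/\sqrt Q$ of a rank-one matrix, and $\rho\le3\alpha^{10}$.

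*Data.* Every agent has $H_{11}^i=1+\delta$ and $b_1^i=\epsilon$. The pair $(H_{22}^i,b_2^i)$ equals $(1,0)$ at the leaves and $(1/(a\alpha^2),1/a)$ elsewhere. The non-leaves make up a fraction at most $1/Q$ of the agents. Hence $H_{22}=1+o(1)$ and $\|b\|_\infty=\epsilon$. Also $\mu$ has order $\alpha^2$, while $\rho^{1/4}=O(\alpha^{5/2})$. Thus (5) holds.

*First coordinate.* Here all agents agree, and $|u_1|,|v_1|$ at most double in a step while both are at most one. So $\bar w_1^t\le1/4$ whenever $2^t\alpha\le1/2$. Any time at which (6) holds therefore satisfies $2^t>1/(2\alpha)$.

*Second coordinate.* At time $t\ge1$, an agent of height greater than $t$ has not been affected by the leaves. It has $v_2=0$ and $u_2=\alpha x_t$, where $x_1=2$ and $x_{t+1}=x_t(2-x_t^2)$. Since $|x_{t+1}|\ge x_t^2$, its estimate is at least $\alpha^22^{2^t}$.

By induction on $t\le T_0<R$, the iterates of an agent depend only on $t$ and its height $k$, and not on $R$. Write $\omega_k^t$ for its estimate of the second coordinate. Then

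$$mQ^{-R}\,\bar w_2^t=\sum_{k=0}^RQ^{-k}\omega_k^t,\qquad mQ^{-R}\le2.$$

Suppose that each of the trees with $R=T_0+1,\dots,2T_0+2$ satisfied (6) at some time in $\{0,\dots,T_0\}$. Two of them, with heights $R<R'$, would share such a time $t$. Both would have $|\bar w_2^t|\le C_0\sqrt\alpha\le1$. Subtracting their identities gives

$$4\ge\sum_{k=R+1}^{R'}Q^{-k}\omega_k^t\ge Q^{-2T_0-2}\,\alpha^2\,2^{1/(2\alpha)}=e^{-O(L^2)}\,2^{1/(2\alpha)}.$$

The right side tends to infinity as $\alpha\to0$, a contradiction. So one of these trees violates (6) at every admissible time. ∎
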